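\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,times,a4wide}

\newcommand{\Exp}{\mathbf{E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cI}{{\cal I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\db}{\,\bar d}
\newenvironment{pf}{\par\noindent Proof: }{\hfill$\Box$\par\vspace{0.3cm}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\title{How many values of a Gaussian Fourier sum look independent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Fourier sum $\frac{1}{\sqrt n}\sum_{j=1}^n A_j e^{-2\pi\ii j\nu}$ with
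independent real standard Gaussian coefficients is evaluated at $k$ independent
uniform frequencies, and only the values are disclosed. We show that their joint
distribution approaches that of $k$ independent standard complex Gaussians in
total variation if and only if $k=o(n/(\log n)^{3/4})$. If
$k(\log n)^{3/4}/n\to\lambda$, the distance tends to $2\Phi(c_*\lambda)-1$,
where $\Phi$ is the normal distribution function and $c_*=(2/(3\pi^3))^{1/4}$.
For $0<\lambda<\infty$ the log-likelihood ratio is asymptotically an explicit
sum over pairs of values.
\end{abstract}

By a classical theorem of Salem and Zygmund \cite{SZ}, a typical trigonometric
polynomial with random signs has an almost Gaussian distribution of values.
Angst and Poly added rates of convergence, a functional version and, for
real-valued polynomials, convergence in total variation \cite{AP1}; they also
studied the fluctuations around the limit \cite{AP2}. Janzing, Shajarisales and
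Besserve \cite{JSB} treat the complex sums
\[
\hat A^n_\nu:=\frac{1}{\sqrt n}\sum_{j=1}^n A_je^{-2\pi\ii j\nu}
\]
with real i.i.d.\ coefficients by a sampling argument. They draw independent
uniform frequencies $\nu_1,\dots,\nu_k\in[-1/2,1/2]$ and use that, for fixed
$k$, the values at these frequencies behave asymptotically like an i.i.d.\
sample from the Gaussian $G$ on $\C$ with density $g(z)=\pi^{-1}e^{-|z|^2}$.

We ask how large such a sample can be before {\em some} statistic notices that
it comes from a single curve. Let $P_{n,k}$ be the distribution of
$(\hat A^n_{\nu_1},\dots,\hat A^n_{\nu_k})$, with the frequencies independent of
the coefficients and both averaged out, and let
$\TV(P,Q):=\sup_E|P(E)-Q(E)|$. For which $k=k(n)$ is $\TV(P_{n,k},G^k)$ small?

This distance governs the argument of \cite{JSB}. Suppose that, for a
pseudometric $d$ and every distribution $Q$, the empirical distribution of $k$
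draws from $Q$ is within $\epsilon$ of $Q$ with probability at least $1-\eta$.
By the triangle inequality, the distribution of values of
$\nu\mapsto\hat A^n_\nu$ is then within $2\epsilon$ of $G$ with probability at
least $1-2\eta-\TV(P_{n,k},G^k)$. The question needs some regularity of the
coefficients: for random signs all values lie on countably many fixed curves,
and the distance is $1$ already for $k=1$. We treat Gaussian coefficients only.

An observer who is told the frequencies succeeds as soon as $k\gg\sqrt n$,
because two frequencies are then at distance $o(1/n)$ and their values nearly
agree. Without the frequencies, such pairs are hidden among many accidental
coincidences. A similar loss of information is well understood for broken
samples \cite{BH,JWX} and permutation mixtures \cite{HNW}. Those results rest on
independent observations or independent pairs, which the values of one analytic
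function do not provide. Reconstruction of a bandlimited function from samples
at unknown locations is studied in \cite{Ku}, and regular curves through random
points in \cite{ADHT}. We know of no earlier result on $P_{n,k}$ for growing
$k$.

The answer involves the following statistic. Throughout, $\ell:=\log n$ and
$\Lambda:=\exp(\ell^{2/3})$.

\begin{Definition}[pair statistic]
For nonzero $z,z'\in\C$, with arguments in $(-\pi,\pi]$, put
\[
r:=\tfrac12(|z|+|z'|),\qquad \Delta:=\big||z|-|z'|\big|,\qquad
\vartheta:=\big||\arg z|-|\arg z'|\big|.
\]
Let
\[
u^0(z,z'):=\sqrt{\frac3\pi}\,\frac{e^{r^2}}{nr\vartheta}\,
e^{-3\Delta^2/\vartheta^2}
\quad\text{if}\quad r\ge\ell^{1/4},\quad
\frac{\Lambda e^{r^2}}{n}\le\vartheta\le\frac1\Lambda,\quad
\Delta\le\ell\vartheta,
\]
and $u^0:=0$ otherwise. With $\bar u(z):=\int u^0(z,\cdot)\,dG$, define
\[
u(z,z'):=u^0(z,z')-\bar u(z)-\bar u(z')+\int\bar u\,dG,\qquad
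T(z_1,\dots,z_k):=\sum_{i<j}u(z_i,z_j).
\]
\end{Definition}

\begin{Theorem}\label{thm:main}
Let $A_1,A_2,\dots$ be independent real standard Gaussians, let
$c_*:=(2/(3\pi^3))^{1/4}$, and suppose that
$k(\log n)^{3/4}/n\to\lambda\in[0,\infty]$. Then
\[
\TV(P_{n,k},G^k)\longrightarrow2\Phi(c_*\lambda)-1 .
\]
If $0<\lambda<\infty$ and $\sigma:=2c_*\lambda$, then under $G^k$ the statistic
$T$ converges in distribution to $N(0,\sigma^2)$, and
\[
\log\frac{dP_{n,k}}{dG^k}-\Big(T-\frac{\sigma^2}{2}\Big)\longrightarrow0
\quad\text{in probability.}
\]
\end{Theorem}

Here is an informal explanation of the exponent. A small change of frequency
turns a large value by some angle $\vartheta$ and changes its modulus by a
Gaussian of variance about $\vartheta^2/6$. The kernel $u^0$ looks for this
pattern. Each unit interval of moduli, combined with each dyadic range of
angles, contributes about $(k/n)^2$ to the variance of $T$, and there are about
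$\sqrt\ell\cdot\ell$ such combinations.

The work lies in showing that no other pattern helps. We expose the samples one
at a time together with their hidden frequencies, and compare the conditional
law of the next value with $G$. Conditioning on hidden variables in a chain rule
is a familiar device, see e.g.\ \cite{BG}. Here the natural order of exposure
reveals too much about nested clusters of frequencies. We therefore reorder the
samples so that the cost of a cluster becomes a Selberg integral close to its
critical exponent, which produces only one logarithm.

\vspace{0.3cm}
We begin with notation. The distance is nondecreasing in $k$, so it suffices to
treat $0<\lambda<\infty$. Set
\[
\rho:=k/n\sim\lambda\ell^{-3/4},\qquad v_n:=8c_*^2\ell^{3/2}/n^2,
\qquad\text{so that}\quad \tbinom k2v_n\to\sigma^2 .
\]
We always take $n$ large. Constants $C$ may depend on $\lambda$, and estimates
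are uniform in the time index $j\in\{0,\dots,k-1\}$. We write $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ for the norm and inner product in $L^2(G)$ or
$L^2(G^2)$, and $|\cdot|$ for Euclidean and operator norms. We identify $\C$
with $\R^2$.

Let $F(x):=\hat A^n_{x/n}$, $\omega:=\pi(n+1)/n$ and
$\omega_l:=2\pi l/n-\omega$. Then
$F(x)=e^{-\ii\omega x}(X_1(x)+\ii X_2(x))$ with $X_b(x)=A\cdot e_b(x)$, where
$A=(A_1,\dots,A_n)$ and
\[
e_1(x):=n^{-1/2}(\cos\omega_lx)_{l\le n},\qquad
e_2(x):=-n^{-1/2}(\sin\omega_lx)_{l\le n}.
\]
Reversing the coordinates fixes $e_1(x)$ and negates $e_2(x)$, so the processes
$X_1$ and $X_2$ are independent. Moreover,
\begin{equation}\label{eq:cov}
e_b(x)\cdot e_b(y)=\tfrac12\big(S(x-y)-(-1)^bS(x+y)\big),\qquad
S(t):=\frac{\sin\pi t}{n\sin(\pi t/n)} .
\end{equation}
We have $S(t)=1-(\pi^2/6+O(n^{-2}))t^2+O(t^4)$, and $S,S',S''$ are
$O(1/\dist(t,n{\mathbb Z}))$. The vectors $e_b',e_b''$ are bounded, and
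Parseval's identity gives
\begin{equation}\label{eq:bessel}
\int_{-n/2}^{n/2}\big((a\cdot e_b(x))^2+(a\cdot e_b'(x))^2\big)dx\le C|a|^2
\qquad(a\in\R^n).
\end{equation}

Put $N:=\lfloor n/2-2\sqrt\ell\rfloor$ and
$\cX:=\{x:\sqrt\ell\le|x|<\sqrt\ell+N\}$. Drawing the rescaled frequencies from
the uniform distribution $\bar dx:=dx/(2N)$ on $\cX$ changes $P_{n,k}$ by
$O(\rho\sqrt\ell)=o(1)$, so we do this from now on. Split the positive half of
$\cX$ into $N$ unit intervals, called {\em cells}, and let
$\alpha(x):=1/\dist(x,\frac n2{\mathbb Z})\le\ell^{-1/2}$. The variances of
$X_1(x),X_2(x)$ lie within $\alpha(x)/2$ of $1/2$. Hence
\begin{equation}\label{eq:marg}
\text{the density of $F(x)$ is at most }e^{C\ell\alpha(x)}g(z)
\text{ for }|z|^2\le2\ell .
\end{equation}
The factor $e^{C\ell\alpha(x)}$ is $\Lambda^{o(1)}$ everywhere and $1+o(1)$
outside $O(\ell^2)$ cells.

\begin{Definition}[order of exposure]
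A point of a finite subset of $\R$ is {\em extreme} if it maximizes the product
of the distances to the other points. A tuple $(y_1,\dots,y_m)$ is
{\em ordered} if each $y_l$ is extreme in $\{y_1,\dots,y_l\}$.
\end{Definition}

Almost every set of $m\ge2$ points has exactly two ordered enumerations, which
differ in their first two entries. Draw $|x_1|,\dots,|x_k|$ independently. In
each cell, permute the points among the indices they occupy so that they become
ordered, choosing between the two possibilities by a fair coin. Then attach
independent fair signs, and put $Z_i:=F(x_i)$. The set of frequencies keeps its
distribution. Thus, if $\tilde P$ is the law of $(Z_1,\dots,Z_k)$, the
symmetrization of $\tilde P$ is within $o(1)$ of $P_{n,k}$.

Let $w_j$ be the conditional density of $x_{j+1}$ given $x_1,\dots,x_j$, with
respect to $\bar dx$. Reordering does not increase it by much:

\begin{Lemma}[law of the next frequency]\label{lem:w}
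Suppose that the cell of $|x|$ contains exactly $a$ of the points
$|x_1|,\dots,|x_j|$. Then $w_j(x)\le C3^a$, and $w_j(x)\le1+C\rho$ if $a\le1$.
Moreover, $w_j(x)=0$ unless $|x|$ is extreme among itself and these $a$ points.
In particular, $\Exp\,w_j(x)^2\le C$.
\end{Lemma}

\begin{pf}
A reordered $m$-tuple in a cell $I$ has density $c_m$ on the ordered tuples,
where $c_0=c_1=1$ and $c_m=m!/2$ for $m\ge2$. For $y\in I^a$ put
\[
\Psi_y(t):=\sum_{b\ge0}\frac{t^b}{b!}\,c_{a+b}\,
{\rm vol}\{y'\in I^b:(y,y')\text{ is ordered}\}.
\]
This series vanishes unless $y$ is ordered, in which case its constant term is
$c_a$. For the empty tuple it is $e^t$. Let $q:=k-j$, and let $y^I$ list those
of the first $j$ points that lie in $I$. Summing over the cells of the remaining
points shows that $(x_1,\dots,x_j)$ has density
$q!\,N^{-q}[t^q]\prod_I\Psi_{y^I}(t)$, where $[t^q]$ extracts a coefficient.

Let $\sum_i\Xi_it^i$ be the product over all cells except that of $|x|$. At
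least $N-k$ of these are empty, so the product is $e^{(N-k)t}$ times a series
with nonnegative coefficients. Differentiation gives
$i\,\Xi_i\ge(N-k)\Xi_{i-1}$, and hence $\Xi_{q-1-b}\le\theta^{b+1}\Xi_q$ with
$\theta:=q/(N-k)\le C\rho$. The ratio of the densities at times $j+1$ and $j$
therefore satisfies
\[
w_j(x)\le\frac{N}{q\,c_a\Xi_q}\sum_{b<q}\frac{c_{a+1+b}}{b!}\,\Xi_{q-1-b}
\le\frac{N}{N-k}\sum_{b\ge0}\frac{c_{a+1+b}}{c_a\,b!}\,\theta^b .
\]
The last sum is at most $(a+1)(1-\theta)^{-a-2}$, and it is $1+O(\theta)$ for
$a\le1$. Finally, $a$ is binomial with mean $O(\rho)$.
\end{pf}

Let $\cV_j$ be the span of the $e_b(x_i)$ with $i\le j$ and $b=1,2$, and set
\[
\delta_j(x):=\sqrt2\,\min_b\dist(e_b(x),\cV_j).
\]
Thus $\delta_j(x)^2/2$ is the smaller conditional variance of $X_1(x),X_2(x)$
after $j$ samples. The function $\delta_j$ is even, $C$-Lipschitz and at most
$1$. We bound it from below by interpolation; dilated factors like those in the
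next proof are used for Vandermonde matrices in \cite{LL}.

\begin{Lemma}[conditional variances]\label{lem:delta}
Let $B:=\ell^{10}$, $d_i:=\big||x_i|-|x|\big|$, and for integers $M\ge1$ put
\[
\Pi_M(x):=\prod_{i\le j,\ d_i\le B}\Big(1+\frac{3M}{d_i}\Big),\qquad
Y_j(x):=\max_Me^{-M/2}\,\Pi_M(x).
\]
Call $x$ {\em good} if $1/\delta_j(x)\le C_0Y_j(x)$. For a suitable constant
$C_0$,
\[
\int_\cX\Pr\{x\text{ is not good}\}^{1/2}\,dx\longrightarrow0 .
\]
\end{Lemma}

\begin{pf}
Fix $x>0$, and represent points by their displacement $y\in(-n/2,n/2]$ from $x$
modulo $n$. Suppose that $p(t)=\sum_{l=1}^np_le^{-2\pi\ii lt/n}$ has $p(0)=1$
and vanishes at the displacements of $-x,\pm x_1,\dots,\pm x_j$. For
$|\zeta|=1$, the function
$s\mapsto\frac12\big(\zeta p(s-x)+\overline{\zeta p(-s-x)}\big)$ is the sum
$F(s)$ formed with some real coefficient vector $a$. It vanishes at
$x_1,\dots,x_j$, so $a\perp\cV_j$. It equals $\zeta/2$ at $x$, so a suitable
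$\zeta$ gives $a\cdot e_b(x)=1/2$. By the discrete Parseval identity,
\begin{equation}\label{eq:dual}
\delta_j(x)^{-2}\le2\sum_t|p(t)|^2,
\end{equation}
where $t$ runs over the integers in $(-n/2,n/2]$.

Fix a smooth probability density $\chi$ supported in $(0,1/2)$ with
$|\hat\chi(t)|\le Ce^{-|t|^{3/4}}$. An infinite convolution of uniform densities
with widths proportional to $l^{-5/4}$ will do \cite{In}. By Poisson summation,
$\phi(t):=\frac1n\sum_l\chi(l/n)e^{-2\pi\ii lt/n}$ obeys the same bound for
$|t|\le n/2$, and $\phi(0)\to1$. We obtain $p$ by multiplying $\phi/\phi(0)$ by
factors
\[
\psi_{m,y}(t):=\frac{1-e^{-2\pi\ii m(t-y)/n}}{1-e^{2\pi\ii my/n}} .
\]
Such a factor has degree $m$, equals $1$ at $0$, vanishes at $y$, and is bounded
by $1/|\sin(\pi my/n)|$.

{\em Far points.} Use $\psi_{1,y}$ for every displacement $y$ of
$\pm x_1,\dots,\pm x_k$ with $|y|>B$. We claim that, with probability
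$1-O(ne^{-\ell^2/4})$, the product of these factors has modulus at most
$\exp(|t|^{3/4}/2)$ at all $t$ in \eqref{eq:dual}. The product is unaffected by
reordering. At the cost of a factor $2$ in the failure probability, we may take
the $x_i$ independent and uniform on the whole circle. We treat the two signs
separately. For uniform $y$ and $t\ne0$ let
\[
\xi:=1_{\{|y|>B\}}\log\frac{|\sin(\pi(t-y)/n)|}{|\sin(\pi y/n)|}.
\]
Then $\Exp\xi\le0$, because the logarithm integrates to zero over the circle and
$[-B,B]$ minimizes $\int\log|\sin(\pi y/n)|\,dy$ among arcs of its length. Also
$\xi\le\log(1+2|t|/B)\le C(|t|/B)^{3/4}$. For $|y|\ge4|t|$ we have
$|\xi|\le C|t/y|$, and the integral of $\xi^2$ over $B<|y|<4|t|$ is $O(|t|)$.
Hence $n\Exp\xi^2\le Ct^2/\max(B,|t|)$. With $\beta:=\ell^2|t|^{-3/4}$ we get
$\beta\xi\le1$ and $k\beta^2\Exp\xi^2\le1$, so $(\Exp e^{\beta\xi})^k\le e$. A
sum of $k$ independent copies of $\xi$ thus exceeds $|t|^{3/4}/4$ with
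probability at most $e^{1-\ell^2/4}$. A union bound proves the claim.

{\em Reflected points.} For the displacement $y$ of $-x$ take
$m=\lfloor n/(2|y|)\rfloor=o(n)$; this factor is bounded by $\sqrt2$. For a
displacement $y$ of some $-|x_i|$, $i\le k$, with $|y|\le B$ take
$m=\lceil n/(2|y|)\rceil$; this factor is bounded by $1/\cos(\pi B/n)$.
Displacements of the latter kind satisfy $|y|\ge2\sqrt\ell$, and they can occur
only for $x$ in a set of length $O(B)$. Summing over them,
$\Exp\exp(\sqrt\ell\sum1/|y|)\le\exp(C\rho\sqrt\ell\log B)\le2$. So
$\sum1/|y|\le1/4$ except with probability $2e^{-\sqrt\ell/4}$.

{\em Near points.} The points $|x_i|$ with $i\le j$ and $d_i\le B$ remain. Let
$M$ be the least positive integer with $\sum1/\max(M,d_i)\le1/2$, and take
$m=\lceil n/(2\max(M,d_i))\rceil$. The corresponding factor is bounded by
$\max(1,M/d_i)/\cos(\pi B/n)$. Minimality of $M$ gives
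$\sum\min(1,M/d_i)\ge(M-1)/2$, whence
\[
\prod\max(1,M/d_i)\le e^{-(M-1)/2}\prod\max(1,M/d_i)\,e^{\min(1,M/d_i)}
\le2Y_j(x).
\]

Outside the two exceptional events, the total degree is at most
$n/2+n/8+n/4+2k+o(n)\le n$. The cosines contribute $\exp(O(kB^2/n^2))\le2$. Thus
$|p(t)|\le CY_j(x)\exp(-|t|^{3/4}/2)$, and $x$ is good by \eqref{eq:dual}. The
integral in the statement is $O(n^{3/2}e^{-\ell^2/8}+Be^{-\sqrt\ell/8})$.
\end{pf}

Values that are both very large and very predictable have to be set aside. With
$\log_+:=\max(\log,0)$, define
\[
R_j(x):=1_{\{x\text{ good}\}}\sqrt{\log_+(n\Lambda\,\delta_j(x))},\qquad
D_j:=\{|Z_{j+1}|\ge R_j(x_{j+1})\}.
\]
Note that $R_j$ depends on the frequencies only, that $R_j^2\le2\ell$, and that
$R_j(x)>0$ implies $\delta_j(x)\ge n^{-2}$. We often drop the index $j$. The
next lemma is where the order of exposure is used.

\begin{Lemma}[cost of clusters]\label{lem:cluster}
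We have
\begin{itemize}
\item[(a)] $\Exp\int_Iw^2\,1_{\{R>0\}}\,\delta^{-1}dx\le C\rho\ell$ for every
cell $I$,
\item[(b)] $\displaystyle\Exp\int_\cX w^2\,\frac R\delta\db x\le
\frac{8}{\sqrt3\,\pi}\,\frac jn\,\ell^{3/2}+o(\rho\ell^{3/2})$,
\item[(c)] $\Pr(D_j)=o(1/n)$.
\end{itemize}
\end{Lemma}

\begin{pf}
Let $\bar Y:=\min(Y_j,n^2)$ and $W:=\max(w,w^2)$. Fix a cell $I$, and let
$y_1,\dots,y_a$ be those of the first $j$ points that lie in it. We first show
that
\begin{equation}\label{eq:WY}
\Exp\int_IW\bar Y1_{\{a=1\}}\,dx\le C\rho\ell,\qquad
\Exp\int_IW\bar Y1_{\{a\ne1\}}\,dx\le C .
\end{equation}
Bound $\bar Y$ by $\sum_M\min(e^{-M/2}\Pi_M,n^2)$.

For $M>\sqrt\ell$ use $\min(v,n^2)\le n^{2\eta}v^{1-\eta}$ with
$\eta:=\ell^{-2/3}$, and extend both $\Pi_M$ and the count in $W\le C9^a$ to all
$k$ points. By independence, the expectation of the $M$th term is at most
\[
C\exp\big(2\ell^{1/3}-(1-\eta)M/2+C\rho M(\eta^{-1}+\log B)\big)\le e^{-M/4}.
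\]
These terms contribute $o(1)$ in total.

Now let $M\le\sqrt\ell$. Let $\cI$ record which indices fall in $I$ and at which
positions. Let $\Pi^{\rm out}_M\ge1$ be defined like $\Pi_M$, using all of the
$k$ points that lie outside $I$. If $d(x)$ is the distance from $x\in I$ to the
boundary of $I$, then
\begin{equation}\label{eq:out}
\Exp[\Pi^{\rm out}_M(x)\,|\,\cI]\le(B/d(x))^{C\rho M}\le1+o(1)\,d(x)^{-1/2}.
\end{equation}
Since $\min(v,n^3)\le e^3v^{1-1/\ell}$, we also have
\begin{equation}\label{eq:in}
\min(e^{-M/2}\Pi_M,n^2)\le Ce^{-M/2}(4M)^a\,\Pi^{\rm out}_M
\prod_{i\le a}|x-y_i|^{-1+1/\ell}.
\end{equation}
If $I$ receives $a+b$ points in all, the $y_i$ form one of the $\binom{a+b}{a}$
subsets of an independent sample. So for symmetric $f\ge0$ and each value of
$a$,
\begin{equation}\label{eq:law}
\Exp[f(y_1,\dots,y_a);\ \text{$a$ such points}]\le
\frac{(j/N)^a}{a!}\sum_{b\ge0}\binom{a+b}{a}\frac{(k/N)^b}{b!}\int_{I^a}f .
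\end{equation}
The prefactor is at most $C(C\rho)^a/a!$, and it is $(1+o(1))j/N$ for $a=1$.

Let $q:=a+1\ge2$. Where $W\ne0$, the point $x$ is extreme, so
$\prod_i|x-y_i|$ is at least the geometric mean of the $q$ competing products.
This mean is $\prod_{i<l}|t_i-t_l|^{2/q}$, where
$(t_1,\dots,t_q)=(y_1,\dots,y_a,x)$. Selberg's formula (see \cite{FW}) states
for $\gamma>-1/q$ that
\[
\int_{[0,1]^q}\prod_{i<l}|t_i-t_l|^{2\gamma}\,dt=\prod_{i=0}^{q-1}
\frac{\Gamma(1+i\gamma)^2\,\Gamma(1+(i+1)\gamma)}
{\Gamma(2+(q+i-1)\gamma)\,\Gamma(1+\gamma)} .
\]
Take $\gamma=-(1-1/\ell)/q$. Then $1+i\gamma\ge(q-i)/q$ and $1+q\gamma=1/\ell$.
As $\Gamma\ge1/2$ on $(0,\infty)$ and $\Gamma(s)\le1/s$ on $(0,1]$, the integral
is at most $4^q(q^q/q!)^3\ell\le C^q\ell$. The same bound holds with the extra
weight $d(x)^{-1/2}$: first integrate this weight with the differences $y_i-x$
fixed, and then bound the remaining integral by the unweighted one over
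$[-1,2]^q$. By \eqref{eq:out}--\eqref{eq:law}, a given $a\ge1$ contributes at
most
\[
\sum_Me^{-M/2}\frac{(C\rho M)^a}{a!}\,\ell\le(C'\rho)^a\ell ,
\]
and $a=0$ contributes $O(1)$. Since $\rho^2\ell\to0$, this proves
\eqref{eq:WY}.

Part (a) follows because $1/\delta\le C\bar Y$ where $R>0$, and
$\rho\ell\to\infty$. For (c), condition on the frequencies. If $x$ is good,
\[
\Pr\{|F(x)|\ge R(x)\}\le e^{-R(x)^2/(1+\alpha(x))}
\le Ce^{2\sqrt\ell}\,\bar Y(x)/(n\Lambda).
\]
So good points contribute $o(1/n)$ by \eqref{eq:WY}. The others contribute
$o(1/n)$ by the Cauchy--Schwarz inequality and Lemmas~\ref{lem:w}
and~\ref{lem:delta}.

In (b) we may neglect any part of $\Exp\int W\bar Y\db x$ that is $o(\rho\ell)$.
This removes the terms $M>\sqrt\ell$ and the case $a\ne1$. For $a=1$ write
$y:=y_1$ and $s:=x-y$. By \eqref{eq:out}--\eqref{eq:law}, the range $|s|>1/\ell$
contributes $O(\rho\log\ell)$ and is negligible too.

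Let $Q'$ project onto the span of the $e_b(x_i)$, $i\le k$, with
$|x_i|\notin I$. Call $y$ {\em regular} if
$\sum_b(|Q'e_b(y)|^2+|Q'e_b'(y)|^2)\le\sqrt\rho$. Let $\varepsilon(y)$ be the
probability that this inequality fails when $Q'$ is instead formed from $k$
independent uniform points of $\cX$. Such a projection has rank at most $2k$, so
\eqref{eq:bessel} and Markov's inequality give
$\int\varepsilon(y)\db y\le C\sqrt\rho$. The $k$ points avoid $\pm I$ with
probability at least $1/2$, and adding points enlarges the projection. Hence
$\Pr\{y\text{ irregular}\,|\,\cI\}\le2\varepsilon(y)$, and by \eqref{eq:out}
\[
\Exp[\Pi^{\rm out}_M(x);\ y\text{ irregular}\,|\,\cI]
\le2\varepsilon(y)+o(1)\,d(x)^{-1/2}.
\]
Insert this in \eqref{eq:in} and \eqref{eq:law} and average over the cells.
This shows that irregular $y$ are negligible.

For regular $y$, the Gram matrix of $e_1(y),e_2(y),e_1'(y),e_2'(y)$ is
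${\rm diag}(\frac12,\frac12,\frac{\pi^2}6,\frac{\pi^2}6)+o(1)$ by
\eqref{eq:cov}, and it stays so after applying ${\bf 1}-Q'$. From
$e_b(x)=e_b(y)+se_b'(y)+O(s^2)$ we get
$\delta(x)\ge(\pi/\sqrt3-o(1))|s|$. Also $\delta(x)\le C|s|$ and
$w\le1+o(1)$. By \eqref{eq:law}, what is left of (b) is at most
\[
(1+o(1))\frac jN\,\frac{\sqrt3}{\pi}\int_{-1}^1
\frac{\sqrt{\log_+(Cn\Lambda|s|)}}{|s|}\,ds
=(1+o(1))\,\frac{2j}{n}\,\frac{\sqrt3}{\pi}\,\frac43\,\ell^{3/2}.
\]
\end{pf}

Let $\cF_j$ be generated by the pairs $(x_i,Z_i)$, $i\le j$, and let $f_x$ be
the conditional density of $F(x)$ given $\cF_j$. Given $\cF_j$, the frequency
$x_{j+1}$ is independent of $A$. So the conditional law of $Z_{j+1}$, restricted
to the complement of $D_j$, is $(1+h_j)\,dG$, where
\[
1+h_j(z):=\frac1{g(z)}\int_\cX w(x)f_x(z)\,1_{\{|z|<R(x)\}}\db x .
\]

\begin{Lemma}[law of the next value]\label{lem:h}
We have $\Exp\|h_j\|^2\le jv_n+o(kv_n)$.
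\end{Lemma}

\begin{pf}
Fix $x_1,\dots,x_j$ and let $Q$ project onto $\cV_j$. Let $F^*,X_b^*$ be formed
with the coefficients $QA+({\bf 1}-Q)\tilde A$, where $\tilde A$ is an
independent copy of $A$. If $p_{x,y}$ is the Gaussian density of
$(F(x),F^*(y))$, then $f_x(z)f_y(z)$ has mean $p_{x,y}(z,z)$. Therefore
\begin{equation}\label{eq:hJ}
\Exp\|h_j\|^2=\Exp\iint w(x)w(y)J(x,y)\db x\db y-1+2\Pr(D_j),
\end{equation}
where
\[
J(x,y):=\int_{|z|<\min(R(x),R(y))}\frac{p_{x,y}(z,z)}{g(z)}\,dz .
\]
Terms of order $1/n$ are $o(kv_n)$. Fix a small $\epsilon>0$, and call $(x,y)$
{\em close} if $\big||x|-|y|\big|\le\epsilon$.

{\em Pairs that are not close.} Write the covariance matrix of
$\sqrt2\,(F(x),F^*(y))$ as
$\left(\begin{smallmatrix}{\bf 1}+U&V\\V^T&{\bf 1}+U'\end{smallmatrix}\right)$.
Then $|U|\le\alpha(x)$ and $|U'|\le\alpha(y)$. Since $Q$ commutes with reversal
of the coordinates and $2Q-{\bf 1}$ is orthogonal,
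\[
|V|=2\max_b|Qe_b(x)\cdot e_b(y)|
\le\max_b\big(|e_b(x)\cdot e_b(y)|+|e_b(x)||e_b(y)|\big).
\]
For pairs that are not close, \eqref{eq:cov} gives $|V|\le1-c_\epsilon$ with
$c_\epsilon>0$. Let $\cJ(U,U',V)\ge J$ be the integral defining $J$, extended
over all of $\C$. Conditioning on the first variable shows that
$\cJ(0,0,V)=1/\det({\bf 1}-V)$. Convergence of a Gaussian integral is an open
condition, so $\cJ$ is smooth near the compact set $U=U'=0$,
$|V|\le1-c_\epsilon$. As $\cJ(U,0,0)=\cJ(0,U',0)=1$, Taylor's formula gives
\[
J\le1+\tr V+C_\epsilon\big(|V|^2+|V|(\alpha(x)+\alpha(y))
+\alpha(x)\alpha(y)\big).
\]
We integrate the right-hand side over {\em all} pairs. By conditional Jensen and
Bessel's inequality,
\[
\iint w(x)w(y)\tr V\,dx\,dy\le2\,\Exp_A\Big|\int wF\,dx\Big|^2
\le2\int w^2dx,
\]
where $\Exp_A$ averages over the coefficients. We have $\int|V|^2dy\le C$ by
\eqref{eq:bessel}, and $\int_\cX\alpha^2dx\le C$. By symmetry and the
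Cauchy--Schwarz inequality, the quadratic terms also contribute at most
$C_\epsilon\int w^2dx$. The same bound covers the error made by including the
close pairs, since $V$ is bounded. After division by $(2N)^2$, the pairs that
are not close contribute at most $1+C_\epsilon/n$ to the double integral in
\eqref{eq:hJ}.

{\em Close pairs.} Write $R=R(x)>0$, $\delta=\delta(x)$ and $\alpha=\alpha(x)$.
We claim that
\begin{equation}\label{eq:close}
\int_{y:\ (x,y)\text{ close}}J(x,y)\,dy\le e^{C_\epsilon\ell\alpha}\,
\frac{\sqrt{2/\pi}\,R+C\sqrt{\epsilon\ell}}{\delta},
\end{equation}
with $C$ independent of $\epsilon$. Gaussian regression gives
$X_b^*(y)=\beta_bX_b(x)+\xi_b$, where $\xi_1,\xi_2,X_1(x),X_2(x)$ are
independent and $\beta_b=Qe_b(x)\cdot e_b(y)/|e_b(x)|^2$. Let
$\tau^2:=2\min_b\Var\xi_b$. Then
\begin{equation}\label{eq:tau}
\tau^2\ge\delta^2/2,\qquad \tau^2\ge\delta(y)^2+\delta^2\min_b\beta_b^2 .
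\end{equation}
The first bound holds because the correlation of $X_b(x)$ and $X_b^*(y)$ is at
most $|Qe_b(x)|/|e_b(x)|$ in modulus. The second follows by conditioning on
$QA$.

Let $\varphi$ be the density of $(\xi_1,\xi_2)$, let $\theta:=\omega(y-x)$, and
put
\[
H:=\begin{pmatrix}\cos\theta-\beta_1&-\sin\theta\\
\sin\theta&\cos\theta-\beta_2\end{pmatrix}.
\]
By \eqref{eq:marg}, $J\le e^{C\ell\alpha}J_0$ with
$J_0:=\int_{|\zeta|<R}\varphi(H\zeta)\,d\zeta$. We have two bounds:
\begin{equation}\label{eq:J0}
J_0\le\frac{1-\exp(-R^2|\det H|/\tau^2)}{|\det H|}\le\frac{R^2}{\tau^2},
\qquad\qquad J_0\le\frac{CR}{\delta\,|H|}.
\end{equation}
The first, read by continuity if $\det H=0$, holds because a set of area
$\pi s$ has $\varphi$-measure at most $1-e^{-s/\tau^2}$. For the second,
integrate first in the direction in which $H$ attains its norm, and use that
every line integral of $\varphi$ is at most $C/\tau$.

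If $|x+y|\le\epsilon$, then $\beta_1\ge-C\epsilon$ and $\beta_2\le C\epsilon$,
as $e_1$ is even and $e_2$ is odd. Hence
$|H|\ge\max(1-|\beta_1|,1-|\beta_2|,|\beta_1-\beta_2|/2)\ge1/2$, and these $y$
contribute at most $C\epsilon R/\delta$ to $\int J_0\,dy$.

Now let $t:=|x-y|\le\epsilon$ and $\eta:=\max_b|1-\beta_b|$. Then
$|H|\ge\eta/2$, and $\beta_b\le|e_b(y)|/|e_b(x)|\le1+C\alpha t$ by
\eqref{eq:cov}. Suppose first that $\eta>\sqrt\epsilon\min(1,t/\alpha)$. Then
$J_0\le CR(1+\alpha/t)/(\sqrt\epsilon\,\delta)$. We use this for
$t\ge n^{-3}$, and $J_0\le2R^2/\delta^2\le C\ell n^2/\delta$ for smaller $t$.
These $y$ contribute at most
$C\sqrt{\epsilon\ell}\,(1+\alpha\ell/\epsilon)/\delta$.

Suppose finally that $\eta\le\sqrt\epsilon\min(1,t/\alpha)$. Then
$(1-\beta_1)(1-\beta_2)\ge-C\alpha t\eta\ge-C\sqrt\epsilon\,t^2$, so
\[
\det H=(1-\beta_1)(1-\beta_2)+(\beta_1+\beta_2)(1-\cos\theta)
\ge(1-C\sqrt\epsilon)\pi^2t^2 .
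\]
The range $t>\epsilon\delta$ thus contributes at most
$C/(\epsilon\delta)\le\sqrt{\epsilon\ell}/\delta$. For $t\le\epsilon\delta$,
\eqref{eq:tau} and the Lipschitz property of $\delta(\cdot)$ give
$\tau^2\ge(1-C\sqrt\epsilon)2\delta^2$. The first bound in \eqref{eq:J0}
decreases in both $|\det H|$ and $\tau$, so this range contributes at most
\[
(1+C\sqrt\epsilon)\int_\R
\frac{1-\exp(-\pi^2t^2R^2/(2\delta^2))}{\pi^2t^2}\,dt
=(1+C\sqrt\epsilon)\sqrt{\frac2\pi}\,\frac R\delta .
\]
This proves \eqref{eq:close}.

As $J$ is symmetric, we may replace $w(x)w(y)$ by $w(x)^2$ in an upper bound for
the close pairs. Apply \eqref{eq:close} and Lemma~\ref{lem:cluster}(a),(b). Part
(a) also shows that the $O(\ell^2)$ cells on which $e^{C_\epsilon\ell\alpha}$ is
not $1+o(1)$ are negligible. Since
$\sqrt{2/\pi}\cdot8/(\sqrt3\pi)=8c_*^2$, the close pairs contribute at most
$jv_n+(C\sqrt\epsilon+o(1))kv_n$. Use Lemma~\ref{lem:cluster}(c) in
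\eqref{eq:hJ} and let $\epsilon\to0$.
\end{pf}

We next show that pairs of values account for this entire bound. Put
$u_2(z,z'):=\langle u(z,\cdot),u(z',\cdot)\rangle$, and call $(x,y)$
{\em distant} if $\big||x|-|y|\big|\ge\sqrt\ell$.

\begin{Lemma}[moments of the pair kernel]\label{lem:u}
The kernel $u^0$ vanishes unless $|z|^2,|z'|^2\le\ell$. Moreover,
\begin{itemize}
\item[(a)] $0\le u^0\le1/\Lambda$, $\ \bar u\le C/(n\Lambda)$, and
$\|u\|^2\sim v_n$,
\item[(b)] $\iint_{\rm distant}|\Exp\,u_2(F(x),F(y))|\db x\db y\le n^{-3}$,
\item[(c)] $\iint\Exp\,u(F(x),F(y))\db x\db y\ge(1-o(1))v_n$.
\end{itemize}
\end{Lemma}

\begin{pf}
On the support of $u^0$ we have $r^2\le\ell-2\ell^{2/3}$ and
$\Delta\le\ell/\Lambda$, and the bound $u^0\le1/\Lambda$ is immediate. Under $G$
the pair $(|z|,|\arg z|)$ has density $\frac2\pi|z|e^{-|z|^2}$. On the support
this is $(1+o(1))\frac2\pi re^{-r^2}$ for both arguments. Consequently
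\[
\bar u\le\frac Cn\int_0^{1/\Lambda}\!\!\int_\R
\frac{e^{-3\Delta^2/\vartheta^2}}{\vartheta}\,d\Delta\,d\vartheta
\le\frac C{n\Lambda}.
\]
Similarly, using
$\int_\R e^{-6\Delta^2/\vartheta^2}d\Delta=\sqrt{\pi/6}\,\vartheta$,
\[
\|u^0\|^2\sim\frac{3}{\pi n^2}\cdot\frac4{\pi^2}\cdot\pi\cdot\sqrt{\frac\pi6}
\int_0^{\sqrt\ell}2(\ell-r^2)\,dr=v_n .
\]
Since $u=u^0+O(1/(n\Lambda))$ uniformly, (a) follows.

For a distant pair, the covariance matrix of $(F(x),F(y))$ is
$\frac12{\bf 1}+O(\gamma)$, where
\[
\gamma:=|S(x-y)|+|S(x+y)|+\alpha(x)+\alpha(y)\le C\ell^{-1/2},\qquad
\iint\gamma\db x\db y\le C\ell/n .
\]
Its law is thus within $C\gamma$ of $G^2$ in total variation. For
$|z|^2,|z'|^2\le\ell$ its density with respect to $G^2$ is $e^{O(\gamma\ell)}$,
which differs from $1$ by at most $\Lambda^{o(1)}\gamma$. Both $u$ and $u_2$
have mean zero under $G^2$. Each is the sum of a nonnegative function supported
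in this region, with integral $O(\kappa)$, and a function bounded by
$O(\kappa)$. Here $\kappa=(n\Lambda)^{-1}$ for $u$ and $\kappa=(n\Lambda)^{-2}$
for $u_2$. Their expectations are therefore at most
$\Lambda^{o(1)}\gamma\kappa$ in modulus. This proves (b), and shows that distant
pairs contribute $o(n^{-2})$ to (c).

The other pairs have measure $O(\sqrt\ell/n)$, so on them we may replace $u$ by
$u^0\ge0$. We keep only those with $\alpha(x)\le\ell^{-2}$ and $|y|=|x|+s$,
where $\Lambda^2/n\le|s|\le1/(4\Lambda)$. Since $F(-y)=\overline{F(y)}$ and
$u^0$ ignores conjugation, we may assume $x,y>0$. Define $\xi$ by
$F(x+s)=e^{-\ii\omega s}(F(x)+s\xi)$. By \eqref{eq:cov}, the pair
$(F(x),\sqrt3\,\xi/\pi)$ has covariance matrix $\frac12{\bf 1}+O(\ell^{-2})$. So
its density with respect to $G^2$ is $1+o(1)$ on the event
\[
2\ell^{1/4}\le|F(x)|\le\sqrt{\log(n|s|/\Lambda)},\qquad
\ell^{-1}\le|\arg F(x)|\le\pi-\ell^{-1},\qquad|\xi|\le\ell^{1/8}.
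\]
On this event, $r=|F(x)|+O(\ell/\Lambda)$, $\vartheta=(\pi+o(1))|s|$ and
$\Delta=|s|(|\xi_\parallel|+o(1))$, where $\xi_\parallel$ is the component of
$\xi$ in the direction of $F(x)$. In particular, the pair of values lies in the
support of $u^0$. For $\xi_\parallel\sim N(0,\pi^2/6)$ the mean of
$\exp(-3\xi_\parallel^2/\pi^2)$ is $1/\sqrt2$. Integrating against the radial
density $2re^{-r^2}$ gives
\[
\Exp\,u^0(F(x),F(y))\ge(1-o(1))\,\frac{\sqrt6}{\pi^{3/2}}\,
\frac{\sqrt{\log(n|s|/\Lambda)}}{n|s|}.
\]
The integral of this with respect to $ds/N$ is $(1-o(1))v_n$, because
$\sqrt6/\pi^{3/2}=3c_*^2$.
\end{pf}

\begin{Lemma}[pairs determine the prediction]\label{lem:approx}
Let $T_j(z):=\sum_{i\le j}u(Z_i,z)$. Then
$\sum_{j<k}\Exp\|h_j-T_j\|^2\to0$.
\end{Lemma}

\begin{pf}
Lemma~\ref{lem:h} gives $\sum_j\Exp\|h_j\|^2\le\sigma^2+o(1)$. It suffices to
prove the same bound for $T_j$, together with
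$\sum_j\Exp\langle T_j,h_j\rangle\ge\sigma^2-o(1)$.

Expand $\|T_j\|^2=\sum_{i,i'\le j}u_2(Z_i,Z_{i'})$ and first average over the
coefficients. Nonnegative error terms can then be summed over all $k$
frequencies, where the reordering plays no role. By \eqref{eq:marg} and
Lemma~\ref{lem:u}(a),
\[
\Exp\,u_2(F(x),F(x))\le(1+o(1))\,e^{C\ell\alpha(x)}v_n .
\]
As $\int(e^{C\ell\alpha}-1)\db x=o(1)$, the terms $i=i'$ give at most
$jv_n+o(kv_n)$. Distant pairs give at most $k^2n^{-3}$ by Lemma~\ref{lem:u}(b).
The remaining pairs give $O(k^2v_n\sqrt\ell/n)$, since
$2|u_2(z,z')|\le u_2(z,z)+u_2(z',z')$. Both errors are $o(kv_n)$.

Since $\int T_j\,dG=0$,
\[
\sum_j\Exp\langle T_j,h_j\rangle
=\Exp\,T(Z_1,\dots,Z_k)-\sum_j\Exp[T_j(Z_{j+1});D_j].
\]
The function $T$ is symmetric, so the first term is at least $\sigma^2-o(1)$ by
Lemma~\ref{lem:u}(c). In the second, use
$T_j(z)\le1+\sum_{i\le j}u^0(Z_i,z)$, and condition on all frequencies and on
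$Z_{j+1}=z$. These data determine $D_j$. If $(x_i,x_{j+1})$ is distant, the
conditional density of $Z_i$ is at most $\Lambda^{o(1)}g$ wherever
$u^0(\cdot,z)\ne0$, by the density estimates in the previous proof. All such $i$
together contribute at most $k\Lambda^{o(1)}/(n\Lambda)\le1$. Each other $i$
contributes at most $1/\Lambda$. There are more than $\Lambda$ of them only if
some cell holds more than $\Lambda/\ell$ points, which has probability less than
$n^{-3}$. Hence $\Exp[T_j(Z_{j+1});D_j]\le3\Pr(D_j)+n^{-2}=o(1/n)$.
\end{pf}

The last ingredient concerns independent samples. Its proof follows Hall's
martingale argument for degenerate $U$-statistics \cite{Ha}. We regard $T_j$ as
a function of the first $j$ coordinates of $\C^k$ as well. By
Lemma~\ref{lem:u}(a), $1+T_j\ge1-Ck/(n\Lambda)\ge1/2$ everywhere. Thus
\[
L^*(z_1,\dots,z_k):=\prod_{j<k}\big(1+T_j(z_{j+1})\big)
\]
is a probability density with respect to $G^k$.

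\begin{Lemma}[limit under independence]\label{lem:clt}
Under $G^k$, $T$ converges in distribution to $N(0,\sigma^2)$, and
$\log L^*-T\to-\sigma^2/2$ in probability.
\end{Lemma}

\begin{pf}
The variables $\xi_j:=T_j(z_{j+1})$ are martingale differences with sum $T$. By
Lemma~\ref{lem:u}(a), $|u|\le2/\Lambda$ and
$\int|u(z,\cdot)|\,dG\le C/(n\Lambda)$. So $u_2(z,z)\le C/(n\Lambda^2)$, and
Schur's test gives $\|u_2\|\le C\|u\|/(n\Lambda)$. It follows that
\[
\sum_j\Exp\,\xi_j^4\le k^2\!\int u^4dG^2+3k^3\!\int u_2(z,z)^2dG
=O(\Lambda^{-2}).
\]
The sum of the conditional variances is
$\sum_{i,i'}(k-\max(i,i'))\,u_2(z_i,z_{i'})$. It has mean
$\binom k2\|u\|^2\to\sigma^2$ and variance at most
$k^3\int u_2(z,z)^2dG+2k^4\|u_2\|^2=O(\Lambda^{-2})$. The martingale central
limit theorem under Lyapunov's condition gives the first claim. The fourth
moment bound also yields $\sum\xi_j^2\to\sigma^2$ and $\max|\xi_j|\to0$ in
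probability. Expanding $\log(1+\xi_j)$ gives the second claim.
\end{pf}

It remains to deduce Theorem~\ref{thm:main}. We compare $\tilde P$ with $L^*G^k$
by the method of Hellinger processes \cite{JS}, in a form that can be checked
directly. For the reordered sample put
\[
\eta_j:=1_{D_j^c}\sqrt{\frac{1+T_j(Z_{j+1})}{1+h_j(Z_{j+1})}}-1,\qquad
H_j:=\Pr(D_j|\cF_j)+\big\|\sqrt{1+T_j}-\sqrt{1+h_j}\big\|^2 .
\]
The definition of $h_j$ gives $\Exp[\eta_j|\cF_j]=-H_j/2$ and
$\Exp[\eta_j^2|\cF_j]\le H_j$. Since $1+T_j\ge1/2$, the squared norm in $H_j$ is
at most $2\|T_j-h_j\|^2$. So $\sum_j\Exp H_j\to0$ by
Lemmas~\ref{lem:cluster}(c) and~\ref{lem:approx}. Hence $\sum\eta_j$ and
$\sum\eta_j^2$ tend to zero in probability, and
$\Theta:=\prod_j(1+\eta_j)^2\to1$ in probability. Integrating out
$Z_k,\dots,Z_1$ in turn shows that
$\Exp[\Theta\,1_E(Z_1,\dots,Z_k)]\le\int_EL^*dG^k$ for every Borel set $E$.
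Therefore
\[
\TV(\tilde P,L^*G^k)\le\Exp\max(1-\Theta,0)\longrightarrow0 .
\]

Finally we undo the reordering. By Lemma~\ref{lem:clt}, $L^*$ converges in
distribution under $G^k$ to $\exp(\sigma{\cal N}-\sigma^2/2)$ with ${\cal N}$
standard Gaussian. The limit has mean one, so the densities $L^*$ are uniformly
integrable. Thus $L_K:=\min(e^{T-\sigma^2/2},K)$ satisfies
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\int|L^*-L_K|\,dG^k=0 .
\]
Symmetrization contracts total variation, fixes $L_K$, and takes $\tilde P$ to
within $o(1)$ of $P_{n,k}$. Also, $P_{n,k}$ has a density for $2k\le n$, since
the Vandermonde matrix of the frequencies $\pm\nu_i$ almost surely has full
rank. We conclude that
\[
\int\Big|\frac{dP_{n,k}}{dG^k}-L^*\Big|\,dG^k\longrightarrow0 .
\]
As $\log L^*$ is tight, Lemma~\ref{lem:clt} gives the expansion of the
log-likelihood ratio. Moreover,
\[
\TV(P_{n,k},G^k)\longrightarrow
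\tfrac12\,\Exp\big|e^{\sigma{\cal N}-\sigma^2/2}-1\big|
=2\Phi(\sigma/2)-1=2\Phi(c_*\lambda)-1,
\]
which completes the proof of Theorem~\ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{AP1} J.~Angst and G.~Poly. Variations on Salem--Zygmund results for
random trigonometric polynomials. Application to almost sure nodal asymptotics.
arXiv:1912.09928.

\bibitem{AP2} J.~Angst and G.~Poly. Fluctuations in Salem--Zygmund almost sure
central limit theorem. arXiv:2111.12571.

\bibitem{ADHT} E.~Arias-Castro, D.~L.~Donoho, X.~Huo and C.~A.~Tovey. Connect
the dots: how many random points can a regular curve pass through?
{\em Adv. Appl. Probab.} 37, 2005.

\bibitem{BH} Z.~Bai and T.~Hsing. The broken sample problem.
{\em Probab. Theory Related Fields} 131, 2005.

\bibitem{BG} S.~Bubeck and S.~Ganguly. Entropic CLT and phase transition in
high-dimensional Wishart matrices. {\em Int. Math. Res. Not.}, 2018.

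\bibitem{FW} P.~J.~Forrester and S.~O.~Warnaar. The importance of the Selberg
integral. {\em Bull. Amer. Math. Soc.} 45, 2008.

\bibitem{Ha} P.~Hall. Central limit theorem for integrated square error of
multivariate nonparametric density estimators.
{\em J. Multivariate Anal.} 14, 1984.

\bibitem{HNW} Y.~Han and J.~Niles-Weed. Approximate independence of permutation
mixtures. arXiv:2408.09341.

\bibitem{In} A.~E.~Ingham. A note on Fourier transforms.
{\em J. London Math. Soc.} 9, 1934.

\bibitem{JS} J.~Jacod and A.~N.~Shiryaev. {\em Limit Theorems for Stochastic
Processes}. Second edition, Springer, 2003.

\bibitem{JSB} D.~Janzing, N.~Shajarisales and M.~Besserve. A central limit like
theorem for Fourier sums. arXiv:1707.06819.

\bibitem{JWX} S.~Jiao, Y.~Wu and J.~Xu. The broken sample problem revisited:
proof of a conjecture by Bai--Hsing and high-dimensional extensions.
arXiv:2503.14619.

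\bibitem{Ku} A.~Kumar. Bandlimited signal reconstruction from the distribution
of unknown sampling locations. arXiv:1303.1285.

\bibitem{LL} W.~Li and W.~Liao. Stable super-resolution limit and smallest
singular value of restricted Fourier matrices.
{\em Appl. Comput. Harmon. Anal.} 51, 2021.

\bibitem{SZ} R.~Salem and A.~Zygmund. Some properties of trigonometric series
whose terms have random signs. {\em Acta Math.} 91, 1954.

\end{thebibliography}

\end{document}
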